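\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\qed}{\hfill\rule{7pt}{7pt}\medskip}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}

\begin{document}

\title{Strong Invariance and Group Strategyproofness\\ of Peak-Only Rules: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the work of Chandramouli and Sethuraman~\cite{cs13} on transfers between suppliers and demanders with single-peaked preferences in a bipartite network. Their main theorem concerns peak-only, Pareto optimal rules that give no agent more than her peak: such a rule is \emph{group strategyproof} if and only if it is \emph{strongly invariant}. We prove each direction in a few lines from the definitions. The argument uses neither the network nor efficiency, so the equivalence holds for every peak-only rule on the full single-peaked domain. For completeness, we also prove that their \emph{edge-fair} rule is consistent, and that it is group strategyproof whether the agents occupy the nodes or the edges.
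\end{abstract}

\section{Introduction}

We consider a market without money in which one divisible commodity moves from suppliers to demanders along the capacitated edges of a bipartite graph. Each agent has single-peaked preferences over the amount she trades. A planner collects the peaks and chooses a flow, and would like to do so in a way that no coalition can exploit.

With a single source of fixed size, this is a rationing problem of the kind studied by Sprumont~\cite{spr}. Bochet et al.~\cite{bims} introduced the two-sided network model and its egalitarian rule, which Chandramouli and Sethuraman~\cite{cs11} showed to be group strategyproof. The latter authors then isolated the responsible property~\cite{cs13}. A rule is strongly invariant if an agent who misses her peak changes nobody's allocation by moving her report, so long as the report does not cross her own allocation. Theorem~2 of~\cite{cs13} says that this is equivalent to group strategyproofness for peak-only, Pareto optimal rules that never exceed a peak. The proof there, the only one we know of, takes a smallest counterexample and compares the Gallai--Edmonds decompositions of the true and the reported problems. Two chains of flow inequalities and several reductions of the network show that the decompositions agree. Only then is strong invariance applied.

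Our contribution is a proof that needs none of this structure. Suppose a misreport hurts no member of a coalition, and consider the profile in which \emph{each member announces the amount she obtains from the misreport}. Strong invariance leads to this profile from the truth, and also from the misreport, without any change in the allocation. Hence the misreport changed nothing. The converse is equally short.

The ingredients have precedents. Moving the coalition's outcome to the top of its members' preferences is the classical way to derive group strategyproofness from strategyproofness and non-bossiness; see Barber\`a and Jackson~\cite{bj} and P\'apai~\cite{papai}, and, for general treatments, Barber\`a et al.~\cite{bbm} and Thomson~\cite{thomson}. Our observation is that strong invariance permits exactly these moves, so there is no need to establish strategyproofness or non-bossiness first. For the converse we keep the two-agent coalition of~\cite{cs13}, but replace the appeal to the decomposition by the freedom to treat either profile as the true one. The first step of the converse is the familiar argument for uncompromisingness (Border and Jordan~\cite{bjo}). The mixing argument that we use for the edge-fair rule is also known: Chen~\cite[Section~3]{chen} gives it for the leximin rule of Moulin~\cite{moulin}. That argument treats a particular rule, and plays no part in the characterization. None of the cited results is used in our proofs.

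Section~\ref{s:flow} describes the flow model and the edge-fair rule. Section~\ref{s:nodes} places agents on the nodes and proves the characterization, Theorem~\ref{thm:main}, which can be read on its own. Section~\ref{s:edges} applies the same theorem to agents on the edges.

\section{Maximum Flows and the Edge-Fair Rule}
\label{s:flow}

\subsection{Model}

Let $G=(S\cup D,E)$ be a finite bipartite graph with capacities $u_e\in[0,\infty]$, and put $N=S\cup D$. We collect the supplies and the demands in one vector $p\in\mathbb{R}_+^N$. A \emph{flow} is a vector $\varphi\in\mathbb{R}_+^E$ with $\varphi\le u$. The \emph{net transfer} $x_k(\varphi)$ of node $k$ is the sum of $\varphi_e$ over the edges at $k$. The feasible flows form the nonempty compact convex set
\[
\mathcal{F}(p,u)=\{\varphi\in\mathbb{R}_+^E:\ \varphi\le u,\ x(\varphi)\le p\},
\]
and a \emph{max-flow} maximizes $\sum_e\varphi_e$ over this set.

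A rule for choosing flows is \emph{consistent} if, whenever it chooses $\varphi$, and we delete an edge $e$ and lower $p$ by $\varphi_e$ at both ends of $e$, it chooses the restriction of $\varphi$ in the reduced problem.

\subsection{The Edge-Fair Rule}

The edge-fair rule of~\cite{cs13} chooses the max-flow whose entries, sorted in increasing order, are lexicographically greatest. Let $m=|E|$, let $L_h(\varphi)$ be the sum of the $h$ smallest entries of $\varphi$, and set
\[
V(\varphi)=\Big(\sum_e\varphi_e,\ L_1(\varphi),\ \dots,\ L_m(\varphi),\ -\sum_e\varphi_e^2\Big).
\]
The edge-fair flows are exactly the maximizers of $V$ over $\mathcal{F}(p,u)$ in the lexicographic order $\succeq$. (The last coordinate is determined by the others, so it affects no comparison.) Each $L_h$ is a minimum of finitely many linear functions. Thus all coordinates of $V$ are continuous and concave, and the last is strictly concave.

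\begin{lemma}
\label{lem:mix}
If $\psi\ne\varphi$ and $V(\psi)\succeq V(\varphi)$, then $V((1-\varepsilon)\varphi+\varepsilon\psi)\succ V(\varphi)$ for all $0<\varepsilon<1$.
\end{lemma}

\pf We have
\[
V((1-\varepsilon)\varphi+\varepsilon\psi)\ \succ\ (1-\varepsilon)V(\varphi)+\varepsilon V(\psi)\ \succeq\ V(\varphi).
\]
The first comparison holds because concavity gives a weak inequality in every coordinate and a strict one in the last. The second follows from the hypothesis. \qed

\begin{prop}
The edge-fair flow exists and is unique, and the edge-fair rule is consistent.
\end{prop}

\pf Maximizing the coordinates of $V$ in turn over a compact set gives existence. Lemma~\ref{lem:mix} gives uniqueness.

Let $\varphi$ be edge-fair and delete $e$. The feasible flows of the reduced problem are the restrictions of the feasible flows $\psi$ with $\psi_e=\varphi_e$. Removing a common entry from two vectors preserves the comparison of their totals. It also preserves the comparison of their sorted entries, which is decided by the smallest value whose multiplicities differ, in favor of the vector with fewer copies. So the restriction of $\varphi$ is still optimal. \qed

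\section{Model 1: Agents on Nodes}
\label{s:nodes}

\subsection{Preferences and Rules}

Each $k\in N$ is now an agent with a complete and transitive preference $R_k$ over her net transfer in $\mathbb{R}_+$. The preference is \emph{single-peaked} with peak $p_k$: she strictly prefers $w$ to $v$ whenever $v<w\le p_k$ or $p_k\le w<v$. All such preferences are allowed. Nothing below changes if they must also be continuous, since the only ones we construct are given by the loss functions
\begin{equation}
\label{eq:loss}
v\ \mapsto\ \max\{p_k-v,\ c\,(v-p_k)\},\qquad c>0.
\end{equation}

The graph and the capacities are fixed. As in~\cite[Section~3]{cs13}, rules are \emph{peak-only}, so a rule is described by a map $z:\mathbb{R}_+^N\to\mathbb{R}_+^N$ from reported peaks to net transfers. That paper also requires $z(p)$ to lie in $PO^*$, the set of Pareto optimal net transfers that exceed no peak. We place no restriction on $z$.

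\subsection{Strategic Issues}

Write $(t,p_{-k})$ for the vector $p$ with its $k$-th entry replaced by $t$.

\paragraph{Group strategyproofness.} Let the true preferences have peaks $p$. A coalition $A\subseteq N$ \emph{manipulates} with a report $q$, equal to $p$ outside $A$, if every $k\in A$ weakly prefers $z_k(q)$ to $z_k(p)$ and some $k\in A$ strictly prefers it. The rule is group strategyproof if this never happens.\footnote{This is the standard notion, and the one used in both directions of the proof in~\cite{cs13}. The formula displayed there, if read literally, would also forbid one member from gaining at the expense of another.}

\paragraph{Strong invariance.} For all $p$, $k$ and $t\ge0$, we have $z(t,p_{-k})=z(p)$ whenever
\begin{equation}
\label{eq:si}
\big[\,p_k>z_k(p)\ \text{ and }\ t\ge z_k(p)\,\big]
\quad\text{or}\quad
\big[\,p_k<z_k(p)\ \text{ and }\ t\le z_k(p)\,\big].
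\end{equation}

The case of the next theorem in which $z$ selects from $PO^*$ is Theorem~2 of~\cite{cs13}.

\begin{theorem}
\label{thm:main}
Let $N$ be a finite set of agents with arbitrary single-peaked preferences on $\mathbb{R}_+$. A peak-only rule $z:\mathbb{R}_+^N\to\mathbb{R}_+^N$ is strongly invariant if and only if it is group strategyproof.
\end{theorem}

\pf \emph{Suppose $z$ is strongly invariant.} Let a coalition $A$ change the report from the true peaks $p$ to $q$. Put $a=z(p)$ and $b=z(q)$, and assume that each $k\in A$ weakly prefers $b_k$ to $a_k$. Let $r$ equal $b$ on $A$ and $p$ elsewhere. We reach $r$ from $q$, and then from $p$, by switching the report of each $k\in A$ to $b_k$, one member at a time.
\begin{itemize}
\item Starting from $q$, the allocation stays $b$. Indeed, at $k$'s turn either $q_k=b_k$ and her report does not move, or (\ref{eq:si}) holds with $t=b_k$.
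\item Starting from $p$, the allocation stays $a$. Indeed, single-peakedness gives $b_k\ge a_k$ if $p_k>a_k$, and $b_k\le a_k$ if $p_k<a_k$; in both cases (\ref{eq:si}) holds with $t=b_k$. If $p_k=a_k$, it gives $b_k=p_k$, and her report does not move.
\end{itemize}
Hence $a=z(r)=b$, and nobody gains.

\medskip
\emph{Suppose $z$ is group strategyproof.} Let $p,k,t$ satisfy (\ref{eq:si}), and put $q=(t,p_{-k})$, $a=z(p)$ and $b=z(q)$. Say $p_k>a_k$ and $t\ge a_k$; in the other case, reverse the inequalities and take $c$ large instead of small.
\begin{itemize}
\item If $b_k<a_k$, then agent $k$ with true peak $t$ gains by reporting $p_k$. If $b_k>a_k$, then agent $k$ with true peak $p_k$ and loss (\ref{eq:loss}) gains by reporting $t$, once $c$ is small enough. So $b_k=a_k$.
\item If $b_\ell\ne a_\ell$ for some $\ell\ne k$, give $\ell$ a preference with peak $p_\ell=q_\ell$ that is not indifferent between these amounts; all but at most one $c$ in (\ref{eq:loss}) will do. Of $p$ and $q$, let the one that is worse for $\ell$ be the truth and the other the report. Then $\{k,\ell\}$ manipulates, since $k$ receives the same amount at both.
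\end{itemize}
Hence $b=a$. \qed

\begin{coro}
\label{cor:nodes}
The edge-fair rule is group strategyproof for agents on the nodes.
\end{coro}

\pf We check strong invariance. Let $\varphi$ and $\psi$ be the edge-fair flows at $p$ and at $q=(t,p_{-k})$. As $x(\varphi)\le p$, only the case $p_k>x_k(\varphi)$, $t\ge x_k(\varphi)$ of (\ref{eq:si}) can occur. Then $\varphi$ is feasible at $q$, so $V(\psi)\succeq V(\varphi)$. The only constraint of $\mathcal{F}(p,u)$ that $\psi$ can violate is that of agent $k$, and it is slack at $\varphi$. So $(1-\varepsilon)\varphi+\varepsilon\psi\in\mathcal{F}(p,u)$ for small $\varepsilon>0$. By Lemma~\ref{lem:mix} and the optimality of $\varphi$, we have $\psi=\varphi$. \qed

\paragraph{Remark.} Nothing is lost by the standing assumption that rules are peak-only. Consider mechanisms that see entire preferences and select from $PO^*$, and read $t$ in (\ref{eq:si}) as the peak of any new preference of agent $k$.

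If such a mechanism is group strategyproof, its net transfers are automatically peak-only. To see this, let $k$ change her preference but not her peak. No allocation exceeds a peak, so any agent whose two allocations differ strictly prefers the larger. That agent cannot be $k$, who could then manipulate alone. So it cannot be any $\ell\ne k$ either, as $\{k,\ell\}$ could manipulate. By Theorem~\ref{thm:main}, such a mechanism is therefore group strategyproof exactly when it is peak-only and strongly invariant.

Strong invariance alone would not suffice. Join one supplier, with peak $s$, to two demanders by uncapacitated edges, and serve the demanders in turn up to their peaks, using at most $s$ units. Demander~1 goes first if the supplier strictly prefers $0$ to $2s$; otherwise demander~2 does. One side of the market receives its peaks and no peak is exceeded, so the outcome is in $PO^*$. The mechanism is strongly invariant: a rationed demander already takes all that is left at her turn, and a rationed supplier still serves both demanders fully after any change allowed by (\ref{eq:si}). Yet when all peaks are $1$, the supplier can reverse the order at no cost to herself, to the benefit of the demander who was second.

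\section{Model 2: Agents on Edges}
\label{s:edges}

In the second model of~\cite{cs13}, the supplies and demands $p$ are fixed. Each edge $e$ is an agent with single-peaked preferences over $\varphi_e$, and her reported peak $u_e\in\mathbb{R}_+$ serves as the capacity of the edge. Since Theorem~\ref{thm:main} makes no reference to the network, it applies with $E$ as the set of agents.

\begin{coro}
The edge-fair rule is group strategyproof for agents on the edges.
\end{coro}

\pf Let $\varphi$ and $\psi$ be the edge-fair flows at $u$ and at $(t,u_{-e})$, where $u_e>\varphi_e$ and $t\ge\varphi_e$. As in Corollary~\ref{cor:nodes}, $\varphi$ is feasible in the second problem, and $(1-\varepsilon)\varphi+\varepsilon\psi$ is feasible in the first for small $\varepsilon>0$. Lemma~\ref{lem:mix} gives $\psi=\varphi$, so the rule is strongly invariant. \qed

\end{document}
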